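\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\allowdisplaybreaks

\begin{document}

\title{The Optimal Download Cost of Two-Agent Optimization with Feasible Set Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two agents $E_1$ and $E_2$ who optimize a public function over the intersection of their private feasible sets, which are subsets of an alphabet of size $K$. The set of $E_2$ is replicated in $N$ non-colluding databases, and $E_1$ may learn only the solution set. The best known scheme, due to Meel and Ulukus, has a download cost linear in the rank of the optimal value and in the number of candidates tied at that value. We show that the optimal worst case download over all interactive schemes with binary answers is exactly $\lceil\frac{N}{N-1}\lceil\log_2W\rceil\rceil$ bits, where $W$ is an explicit count of the possible solution sets. This can be exponentially smaller than the known cost. Further, we come within $9$ bits of the optimum for every function, and within $1$ bit for injective functions, with upload $K^{O(\log K)}$. With $K$ uploaded bits per downloaded bit, as in the known scheme, the gap is $O(\log^2K)$ bits. Finally, we show that meeting the optimum exactly in one round can require an upload of $2^{K-O(\log K)}$ bits. All our schemes have zero error and perfect privacy.
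\end{abstract}

\section{Introduction}

Agents who solve a constrained optimization problem together often cannot disclose their constraints. For instance, two companies may want the cheapest supplier that both have approved, while their lists of approved suppliers are confidential. Differentially private algorithms \cite{han} protect constraints at some loss of accuracy, and the protocols of \cite{foci} find a best common item under computational assumptions. Information theoretic private set intersection (PSI) \cite{psi} has neither drawback, but it discloses every common item.

Meel and Ulukus \cite{mu} formulated the problem in which a client $E_1$ learns the solution set and nothing more about the feasible set of a server $E_2$. Their scheme is built on symmetric private information retrieval (SPIR) \cite{gikm,spir}, and scans the function values of the client from best to worst. Suppose that the optimum is the $R$th of these values, that $\alpha_R$ elements of the client attain it, and that $M_R$ of those are also feasible for the server. With $N$ databases, the main theorem of \cite{mu} gives a download of
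\begin{align}\label{old}
\begin{cases}
\big\lceil\frac{(R+\alpha_R-1)N}{N-1}\big\rceil, & \text{if } M_R<\alpha_R,\\
\big\lceil\frac{RN}{N-1}\big\rceil, & \text{if } M_R=\alpha_R,
\end{cases}
\end{align}
symbols of $\mathbb{F}_q$, where $q>\max_r\alpha_r$. The later paper \cite{mu2} treats more agents and retains \eqref{old} for two. To our knowledge, neither a better bound nor a converse is known for this problem. The recent two-server SPIR protocol of Ball, Podolskii and Prior \cite{bpp}, applied to the table of all solutions, gives total communication $K^{O(\log K)}$ for an alphabet of size $K$. As a bound on the download, this is larger than \eqref{old}.

We determine the optimal download cost. Our converse covers nonlinear schemes with any number of rounds. This generality is needed because the scheme of \cite{mu} is adaptive, whereas the SPIR converse of \cite{spir} concerns one round and independent messages. The converse is met by running the scheme of \cite{spir} on a table of encoded solutions, but this takes exponential upload. We show that exponential upload can be unavoidable in one round.

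Our main construction reduces the upload to quasi-polynomial at the price of a constant number of downloaded bits. The databases obtain additive shares of a low-degree polynomial that approximates the rank of the optimum, and return only the leading bits of their shares. Several ingredients are known. Such approximations are the torus polynomials of \cite{bhlr}, recently studied for the AND function in \cite{om}. We build them from small-bias sets \cite{nn} and do not claim the degree bound as new. Local rounding of shares appears in \cite{dhrw,bks}, and a one-bit hint that makes rounding consistent appears in lattice key exchange \cite{dxl,peikert}. In our setting, the hint exposes information on the approximation error, and through it on the set of the client. The new step is a random polynomial whose error has \emph{exactly the same distribution at every input}, which makes the hint perfectly private.

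\section{System Model}

We use the model of \cite{mu}, with the interaction made explicit. The alphabet is $[K]$, and $f$ is a public function on it with at most $T$ values. Our results hold for every fixed $f$. Agent $E_i$ holds $\cP_i\subset[K]$ of public size $P_i$, with incidence vector $X_i\in\{0,1\}^K$. To exclude degenerate cases, we assume $2\le P_1\le K-2$ and $2\le P_2\le K-1$. The pair $(\cP_1,\cP_2)$ is \emph{admissible} if the two sets intersect, and its solution is
\begin{align}
\cP^*=\operatorname*{arg\,min}_{x\in\cP_1\cap\cP_2}f(x).
\end{align}
The vector $X_2$ is stored in $N\ge2$ non-colluding databases that share randomness $\cS$. The client has private randomness $\cF$. Both take finitely many values and are independent of each other and of the sets. All parties are honest but curious. Logarithms are to base $2$ unless indicated.

A scheme is a public finite sequence of steps, each with a designated database and a finite answer alphabet. In each step, $E_1$ sends a possibly empty query, computed from $\cP_1$, $\cF$ and the earlier answers. The database replies with a function of $\cP_2$, $\cS$ and the queries it has received so far. The scheme is \emph{one-round} if no query depends on an answer. Let $Q_n$ and $A_n$ collect the queries and answers of database $n$. For a distribution with full support on the admissible pairs, we require
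\begin{align}
&\text{[reliability]} && H(\cP^*|Q_{1:N},A_{1:N},\cP_1)=0,\\
&\text{[$E_1$ privacy]} && I(\cP_1;Q_n,A_n,\cS|\cP_2)=0,\ \ n\in[N],\label{priv1}\\
&\text{[$E_2$ privacy]} && I(\cP_2;Q_{1:N},A_{1:N}|\cP_1,\cP^*)=0.\label{priv2}
\end{align}
Given reliability, \eqref{priv2} says that the leakage to $E_1$ equals the \emph{nominal leakage} $I(\cP^*;\cP_2|\cP_1)$ of \cite{mu}. These conditions do not depend on the chosen distribution.

The download cost $D=D(\cP_1,\cP^*)$ is the number of bits received until $\cP^*$ is determined, maximized over the randomness and over all $\cP_2$ with this solution. A $q$-ary answer counts as $\log q$ bits. We write $D_{\max}$ for the largest value of $D$, and $U$ for the upload in bits. We count communication only, and not computation.

Privacy is required of the complete run, in which a client who has finished continues with dummy queries. The scheme of \cite{mu}, padded in this way and with a public $q$, is an example. In that scheme and in ours, actually stopping early reveals the stopping time. Cutting every run after $D_{\max}$ bits avoids this.

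\section{Main Results}

Partition $\cP_1$ into the sets $\cJ_1,\ldots,\cJ_L$ on which $f$ is constant, in increasing order of $f$. Let $X_{\cJ_r}$ be the incidence vector of $\cJ_r$, and let $\alpha_r=|\cJ_r|$ and $M_r=|\cJ_r\cap\cP_2|$. If $R$ is the first index with $M_R>0$, then $\cP^*=\cJ_R\cap\cP_2$.

A nonempty $m$-subset of $\cJ_r$ is the solution for some $\cP_2$ exactly when $0\le P_2-m\le K-\alpha_1-\cdots-\alpha_r$. Hence, the number of possible solutions inside $\cJ_r$ is
\begin{align}
W_r=\sum_{m=\max(1,\,P_2-K+\alpha_1+\cdots+\alpha_r)}^{\min(\alpha_r,P_2)}\binom{\alpha_r}{m}.
\end{align}
Let $\cW(\cP_1)$ be the set of all possible solutions, and define
\begin{align}
W&=\max_{\cP_1}\sum_{r=1}^LW_r, & \lambda&=\lceil\log W\rceil,\\
\Gamma(\ell)&=\Big\lceil\frac{\ell N}{N-1}\Big\rceil, & D^*&=\Gamma(\lambda).
\end{align}

\begin{theorem}\label{thm:opt}
Let $q\ge2$ be an integer.
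\begin{itemize}
\item[i)] Every scheme satisfies, for every $\cP_1$,
\begin{align}\label{kraft}
\sum_{\cP^*\in\cW(\cP_1)}2^{-\frac{N-1}{N}D(\cP_1,\cP^*)}\le1.
\end{align}
\item[ii)] Let $\ell(\cP_1,\cP^*)$ be positive integers with $\sum_{\cP^*}q^{-\ell(\cP_1,\cP^*)}\le1$ for every $\cP_1$. Then, some scheme with $q$-ary answers finds $\cP^*$ within $\Gamma(\ell(\cP_1,\cP^*))$ symbols.
\item[iii)] The least worst case download with $q$-ary answers is exactly $\Gamma(\lceil\log_qW\rceil)$ symbols. For binary answers, it is $D^*$.
\end{itemize}
\end{theorem}

\begin{remark}
For $x>0$, we have $\Gamma(\lceil x\rceil)<\frac{N}{N-1}x+2$. Thus, \eqref{kraft} gives $D_{\max}>D^*-2$ for arbitrary answer alphabets. Also, by the source coding bounds for prefix codes, the least average of $D$ is within $2$ bits of $\frac{N}{N-1}H(\cP^*|\cP_1)$. This is $\frac{N}{N-1}$ times the nominal leakage.
\end{remark}

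The scheme in Theorem~\ref{thm:opt} has exponential upload in general. The next two theorems reduce it.

\begin{theorem}\label{thm:quasi}
Each of the following is achieved by a scheme with binary answers and $U=K^{O(\log P_1)}$, where the implied constant is absolute:
\begin{itemize}
\item[i)] $D_{\max}\le D^*+9$, for every $f$;
\item[ii)] $D_{\max}\le D^*+1$, for every injective $f$;
\item[iii)] $D\le\Gamma(2\lfloor\log R\rfloor+\alpha_R+2)+2$, for every $f$ and every admissible pair.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:lin}
Let $\Lambda=\min(P_1,T)$. There is a scheme that uploads $K$ bits per downloaded bit and has
\begin{align}\label{lincost}
D\le{}&\Gamma\Big(\Big\lceil\log\binom{\alpha_R}{M_R}\Big\rceil+2\Big)\nonumber\\
&+2\lceil\log 2P_1\rceil\big(\lceil\log\Lambda\rceil+1\big).
\end{align}
In particular, $D_{\max}\le D^*+O(\log P_1\log2\Lambda)$. In a variant with the same upload ratio and zero error, the expected download until $\cP^*$ is determined is at most $\frac{N}{N-1}\log\binom{\alpha_R}{M_R}+O(\log P_1)$ for every admissible pair.
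\end{theorem}

\begin{theorem}\label{thm:upload}
Let $N=2$, let $f$ be injective, let $P_1=P_2\ge4$ be a power of $2$, and let $K=2P_1-1$. Every one-round scheme with binary answers and $D_{\max}=D^*$ has $U\ge2^{K-O(\log K)}$. On the other hand, $D_{\max}\le D^*+2$ is achievable in one round with $U=K^{O(\log K)}$.
\end{theorem}

\begin{remark}
Compared with \eqref{old}, part iii) of Theorem~\ref{thm:quasi} replaces $R$ by about $2\log R$, and symbols of $\mathbb{F}_q$ by bits. Theorem~\ref{thm:lin} replaces $\alpha_R$ symbols by $\log\binom{\alpha_R}{M_R}$ bits. Table~\ref{tab} shows the resulting exponential saving. Because of their additive terms, these two schemes need not beat \eqref{old} when $R+\alpha_R$ is small. Theorem~\ref{thm:opt} contains \eqref{old} as a special case, since the strings of symbols decoded in \cite{mu} form a prefix code.
\end{remark}

\begin{table}[t]
\centering
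\caption{Worst case costs in bits in the setting of Theorem~\ref{thm:upload}.}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Scheme & Download & Upload\\
\hline
\cite{mu,mu2} & $2(P_1-1)$ & $O(K^2)$\\
Theorem~\ref{thm:lin} & $O(\log^2P_1)$ & $O(K\log^2K)$\\
Theorem~\ref{thm:quasi} & $2\log P_1+1$ & $K^{O(\log K)}$\\
Theorem~\ref{thm:opt} & $2\log P_1$ (optimal) & $2^{K+O(\log K)}$\\
\hline
\end{tabular}
\end{table}

\section{Motivating Example}

Let there be $K=15$ suppliers with prices $f(x)=x$. Let $N=2$ and
\begin{align}
\cP_1&=\{1,3,5,7,9,11,13,15\},\nonumber\\
\cP_2&=\{2,4,6,8,10,12,13,15\}.
\end{align}
Then, $\cP^*=\{13\}$ and $R=7$, so \eqref{old} is $14$ bits. There are $W=8$ possible solutions, so $D^*=6$.

Suppose that $E_1$ knows a low-degree polynomial in $X_2$ whose value modulo $128$ is always $16(R-1)+\varepsilon$ with $|\varepsilon|<4$. (These moduli are only illustrative.) By sharing its coefficients, $E_1$ lets the databases compute masked numbers $u_1$ and $u_2$ whose difference is this value. Say $u_1=47$ and $\varepsilon=2$, so that $u_2=47+98\bmod128=17$.

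If each database returned its three leading bits, $E_1$ would compute $\lfloor17/16\rfloor-\lfloor47/16\rfloor\equiv7\pmod8$. This is wrong because $u_1$ is close to a multiple of $16$. Database~1 can see this, and uses one bit to ask that both numbers first be shifted by $8$. Now $E_1$ obtains $\lfloor25/16\rfloor-\lfloor55/16\rfloor\equiv6=R-1$, after $7$ bits in total.

The hint is relayed to database~2, which can compare it with $u_2$ and learn something about $\varepsilon$. For this reason, we will make the distribution of $\varepsilon$ independent of both feasible sets.

\section{Achievable Scheme}

Our schemes retrieve a codeword of $\cP^*$ using two primitives. LinPSI retrieves linear functions, and RoundPSI retrieves a short nonlinear string. For Theorem~\ref{thm:quasi}, $E_1$ runs RoundPSI once, which is enough to learn $R$, and completes the codeword with LinPSI.

\subsubsection{LinPSI}
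This is the scheme of \cite{spir}, used adaptively as in \cite{mu}. Let $\phi=\phi(X_2)$ be a public vector-valued function over $\mathbb{Z}_q$. The client wants $w_1^T\phi,w_2^T\phi,\ldots$, where $w_j$ may depend on $\cP_1$ and on the values already retrieved.

The steps form cycles, each with a fresh uniform vector $h$ from $\cF$ and a fresh uniform symbol $S$ from $\cS$. Database~1 receives $h$. Databases $2,\ldots,N$ receive in turn $h+w_j$ for the next $N-1$ indices $j$. A query $Q$ is answered with $Q^T\phi+S$, and $E_1$ subtracts the answer of database~1. The first $\ell$ values are known after $\ell+\lceil\frac{\ell}{N-1}\rceil=\Gamma(\ell)$ answers. A dummy query has $w_j=0$.

With $q=2$ and $\phi=X_2$, LinPSI retrieves parities. We choose them greedily, as in generalized binary search \cite{nowak}.

\begin{lemma}\label{lem:split}
An unknown member of a known set of $m$ vectors in $\mathbb{F}_2^{\alpha}$ can be identified with at most $\min(\alpha,\lceil\log m\rceil+2)$ adaptively chosen parities.
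\end{lemma}

\begin{IEEEproof}
Reading all coordinates takes $\alpha$ parities. For the other bound, the mean of $(\sum_y(-1)^{a^Ty})^2$ over uniform $a$ is $m$, where $y$ runs over the set. Hence, some parity leaves $m'\le(m+\sqrt m)/2$ candidates, whatever its outcome. Then, $\sqrt{m'}\le(\sqrt m+\frac12)/\sqrt2$, that is,
\begin{align}
\sqrt{m'}-\gamma\le\frac{\sqrt m-\gamma}{\sqrt2},\qquad\gamma=\frac{1+\sqrt2}{2}.
\end{align}
After $\lceil\log m\rceil$ such steps, at most $(1+\gamma)^2<5$ candidates remain. The same rule reduces $3$ candidates to at most $2$, and $2$ to $1$. With $4$ candidates, $a=0$ gives a squared sum of $16$, so some $a$ gives a squared sum below $4$. That sum is even, hence zero, and the split is balanced. Thus, two more parities suffice.
\end{IEEEproof}

\subsubsection{RoundPSI}
We first construct the random polynomial. Below, an affine subspace may be empty.

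\begin{lemma}\label{lem:poly}
Let $d,B,b$ be positive integers. Let $\Delta$ be the least power of $2$ exceeding $256B^2(d+1)$, and let $k=b+\log\Delta$. There is a distribution $\nu$ on the integers in $(-\Delta/4,\Delta/4)$, depending only on $d$ and $B$, with the following property. If $g:\{0,1\}^d\to\mathbb{Z}$ is a sum of at most $B$ indicator functions of affine subspaces of $\mathbb{F}_2^d$, then there is a random multilinear integer polynomial $\psi$ of degree less than $k$ such that
\begin{align}\label{approx}
\psi(z)\equiv\Delta g(z)+\varepsilon(z)\pmod{2^k},
\end{align}
where $\varepsilon(z)$ has distribution $\nu$ for every $z\in\{0,1\}^d$.
\end{lemma}

\begin{IEEEproof}
Let $\eta=\lceil2\sqrt{\Delta(d+1)}\rceil$ and $\mathcal{I}=\{-\eta,\ldots,\eta\}$. Then, $B\eta\le4B\sqrt{\Delta(d+1)}<\Delta/4$. For each $i\in\mathcal{I}$, fix a multiset $G_i$ of $\Delta+i$ vectors of $\mathbb{F}_2^d$ such that
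\begin{align}
\chi_i(y):=\sum_{a\in G_i}(-1)^{a^Ty}\in\mathcal{I}\quad\text{for all }y\ne0.
\end{align}
Such a multiset exists. For independent uniform vectors, Hoeffding's inequality bounds the probability of failure at one $y\neq0$ by $2e^{-\eta^2/(4\Delta)}\le2e^{-(d+1)}$, and there are fewer than $2^d$ such $y$. Note that $\chi_i(0)=\Delta+i$.

Consider the Markov chain on $\mathcal{I}$ that moves from $i$ to $\chi_i(Y)$, where $Y$ is a uniform nonzero vector. Let $\pi$ be a stationary distribution of this finite chain. Draw $i$ from $\pi$ and, independently, a uniform invertible $d\times d$ matrix $V$ over $\mathbb{F}_2$. If $y=0$, then $\chi_i(Vy)-\Delta=i$ has distribution $\pi$. If $y\ne0$, then $Vy$ is uniform among the nonzero vectors, and $\chi_i(Vy)$ has distribution $\pi$ by stationarity. Therefore,
\begin{align}\label{samelaw}
\chi_i(Vy)-\Delta\mathbf{1}\{y=0\}\sim\pi\quad\text{for every }y.
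\end{align}

Pad with empty subspaces so that $g$ has exactly $B$ terms. Write the $j$th subspace as $\{z:F_jz+t_j=0\}$, with a $d\times d$ matrix $F_j$ over $\mathbb{F}_2$. With independent copies $(i_j,V_j)$ of $(i,V)$, put
\begin{align}
\Psi(z)=\sum_{j=1}^B\chi_{i_j}\big(V_j(F_jz+t_j)\big).
\end{align}
By \eqref{samelaw}, $\varepsilon(z)=\Psi(z)-\Delta g(z)$ is distributed as the $B$-fold convolution $\nu$ of $\pi$, and $|\varepsilon(z)|\le B\eta<\Delta/4$.

Finally, $\Psi$ is a sum of terms of the form
\begin{align}
\pm\prod_{l\in J}(1-2z_l)=\pm\sum_{J'\subseteq J}(-2)^{|J'|}\prod_{l\in J'}z_l.
\end{align}
Every monomial of degree at least $k$ has a coefficient divisible by $2^k$. Deleting these monomials gives $\psi$.
\end{IEEEproof}

Let $z\in\{0,1\}^{P_1}$ be the restriction of $X_2$ to $\cP_1$, ordered by increasing $f$. RoundPSI retrieves a string $C(z)$ of public length $c\le\lceil\log P_1\rceil+1$. The map $C$ is chosen by $E_1$. It must be constant on each of at most $P_12^c$ disjoint affine subspaces, and zero elsewhere.

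Only the first $N'=\min(N,c+1)$ databases take part. Assign the bits of $C(z)$ cyclically to databases $2,\ldots,N'$. Let $g_n(z)$ be the integer whose binary digits, from the least significant, are the bits assigned to database $n$. It has at most $b=\lceil\frac{c}{N-1}\rceil$ digits. Since $g_n<2^c$, it is a sum of at most $B=P_14^c$ indicator functions of affine subspaces, with repetitions.

The client draws $\psi_n$ for $g_n$ from Lemma~\ref{lem:poly} with $d=P_1$. Let $\varepsilon_n$ be its error at the actual $z$. Let $\phi(X_2)$ list all multilinear monomials of degree less than $k$ in the $K$ entries of $X_2$. We identify $\psi_n$ with its coefficient vector, so that $\psi_n(z)=\psi_n^T\phi$. Over $\mathbb{Z}_{2^k}$, take a uniform vector $h$ from $\cF$ and a uniform symbol $S$ from $\cS$. Database $n$ receives the vector $h_n$ and computes $u_n$, where
\begin{align}
h_1=h,\quad h_n=h+\psi_n\ \ (n\ge2),\quad u_n=h_n^T\phi+S.
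\end{align}

First, database~1 returns the unique bit $\sigma$ for which
\begin{align}\label{hint}
(u_1+\sigma\Delta/2)\bmod\Delta\in[\Delta/4,3\Delta/4).
\end{align}
The client forwards $\sigma$ together with $h_n$ to each other database. Every database computes
\begin{align}\label{round}
\hat u_n=\Big\lfloor\frac{u_n+\sigma\Delta/2}{\Delta}\Big\rfloor\bmod2^b.
\end{align}
The databases then return the digits of $\hat u_n$ in cyclic order, starting from the least significant. Database~1 returns $b$ digits, and database $n\ge2$ returns as many digits as were assigned to it.

By \eqref{approx}, $u_n\equiv u_1+\Delta g_n(z)+\varepsilon_n\pmod{2^k}$. By \eqref{hint} and $|\varepsilon_n|<\Delta/4$, adding $\varepsilon_n$ to $u_1+\sigma\Delta/2$ does not cross a multiple of $\Delta$. Hence,
\begin{align}\label{exact}
\hat u_n\equiv\hat u_1+g_n(z)\pmod{2^b}.
\end{align}
The lowest $j$ digits of $\hat u_n$ and $\hat u_1$ determine those of $g_n(z)$. Thus, the first $\ell\le c$ bits of $C(z)$ are known after $1+\Gamma(\ell)$ downloaded bits. Since $k=O(\log P_1)$ and $N'\le c+1$, the upload is $K^{O(\log P_1)}$.

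\subsubsection{Correctness and Privacy}
Both primitives decode without error. Consequently, for fixed $(\cP_1,\cP_2)$, the retrieved values and the vectors $w_j$ are constants. Each call uses fresh randomness, so we may treat the calls separately.

For the privacy of $E_1$, in LinPSI each database sees independent uniform vectors that are independent of $\cS$. In RoundPSI, database~1 receives only $h$. Database $n\ge2$ receives $(h_n,\sigma)$. The vector $h_n$ is uniform, and $h_n$, $\cS$ and $\varepsilon_n$ are mutually independent. The bit $\sigma$ is a fixed function of
\begin{align}
u_1\bmod\Delta=\big(h_n^T\phi(X_2)+S-\varepsilon_n\big)\bmod\Delta.
\end{align}
By Lemma~\ref{lem:poly}, $\varepsilon_n$ has the public distribution $\nu$. Hence, the law of $(h_n,\sigma,\cS)$ given $\cP_2$ does not depend on $\cP_1$, which proves \eqref{priv1}.

For the privacy of $E_2$, condition on $\cF$. In LinPSI, the answers of database~1 are independent and uniform. In RoundPSI, they are fixed functions of the uniform number $u_1$. In both primitives, all other answers are determined by these and by the retrieved values; for RoundPSI, this is \eqref{exact}. Therefore, \eqref{priv2} holds whenever the retrieved values are functions of $(\cP_1,\cP^*)$.

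\subsubsection{Proof of Theorem~\ref{thm:opt}, Achievability}
For each $\cP_1$, fix publicly a $q$-ary prefix code on $\cW(\cP_1)$ with the given lengths. Let $\phi(X_2)$ list, for every set $\cP_1'$ of size $P_1$, the codeword of the solution of $(\cP_1',\cP_2)$. Pad the codewords with zeros to a common length, and use the zero string for pairs that are not admissible. The client retrieves its own entry by LinPSI with unit vectors $w_j$. This proves ii), with a one-round scheme. The constant length $\lceil\log_qW\rceil$ gives the upper bound in iii).

\subsubsection{Proof of Theorem~\ref{thm:quasi}}
For ii), the possible values of $R$ are $1,\ldots,W$. The event $R=r$ is given by the affine equations $z_1=\cdots=z_{r-1}=0$, $z_r=1$. Apply RoundPSI to the binary expansion of $R-1$, with $c=\lambda$. The cost is $1+\Gamma(\lambda)$.

For i) and iii), let $c=\lceil\log P_1\rceil+1$, and consider only the indices $r$ with $W_r>0$. Let $\ell_r$ be positive integers with $\sum_r2^{-\ell_r}\le1$, chosen below. Since
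\begin{align}
\sum_r2^{-\min(\ell_r+1,c)}\le\frac12+L2^{-c}\le1,
\end{align}
the indices have prefix-free binary labels of lengths $\min(\ell_r+1,c)$. Encode $\cP^*$ by the label of $R$, followed by the outcomes of the parities of Lemma~\ref{lem:split} for the $W_R$ possible values of $X_2(\cJ_R)$. This codeword is a function of $(\cP_1,\cP^*)$, and its length is
\begin{align}\label{len}
\ell\le\ell_R+1+\min(\alpha_R,\lceil\log W_R\rceil+2).
\end{align}

Let $C(z)$ be the first $c$ bits of the codeword, padded with zeros if needed. Group the possible vectors $z$ by the position of their first $1$ and by $C(z)$. The position determines $R$. Together with the parity outcomes recorded in $C(z)$, it defines an affine subspace that contains the group. Two such subspaces are disjoint, because they disagree on the position or on the first parity where the outcomes differ. There are at most $P_12^c$ of them. Extend $C$ to be constant on each and zero elsewhere.

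The client retrieves $C(z)$ by RoundPSI, and then knows $R$. The remaining bits are adaptively chosen parities of $X_2$, which it retrieves by LinPSI. The cost is $1+\Gamma(\ell)$ if $\ell\le c$, and $1+\Gamma(c)+\Gamma(\ell-c)$ otherwise. This is at most $\Gamma(\ell)+2$, and it equals $\Gamma(\ell)+1$ when $N=2$.

For iii), take $\ell_r=2\lfloor\log r\rfloor+1$, for which $\sum_{r\ge1}2^{-\ell_r}=1$. For i), take $\ell_r=\lambda+1-\lceil\log W_r\rceil$, for which $\sum_r2^{-\ell_r}\le2^{-\lambda}\sum_rW_r\le1$. Then, \eqref{len} gives $\ell\le\lambda+4$. If $N=2$, the cost is at most $D^*+9$. If $N\ge3$, it is at most $D^*+\Gamma(4)+2\le D^*+8$.

\subsubsection{Proof of Theorem~\ref{thm:lin}}
Fix a prime $p$ with $P_1<p\le2P_1$. To test whether $R\le r$, the client sends $h$ and $h+X_{\cJ_1}+\cdots+X_{\cJ_r}$ to two databases, with $h$ uniform in $\mathbb{F}_p^K$. A query $Q$ is answered with $S'Q^TX_2+S$, where $S$ is uniform and $S'$ is uniform and nonzero, both fresh. Such multiplicative masks are standard in PSI \cite{fnp}. The difference of the answers is $S'(M_1+\cdots+M_r)$. It is zero if $r<R$, and uniform among the nonzero symbols otherwise.

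The scheme has three stages. First, $E_1$ finds $R$ by binary search with $\lceil\log\Lambda\rceil$ tests. Next, it retrieves $M_R=X_{\cJ_R}^TX_2$ over $\mathbb{F}_p$ with two symbols, which is the CarPSI step of \cite{mu}. Finally, it identifies $X_2(\cJ_R)$ among the $\binom{\alpha_R}{M_R}$ vectors of weight $M_R$, by Lemma~\ref{lem:split} and LinPSI. This gives \eqref{lincost}. The bound on $D_{\max}$ follows from $\binom{\alpha_R}{M_R}\le W$. Each answer symbol responds to a query of $K$ symbols.

In a test, each single query is uniform given $\cS$ and the past. The first answer is uniform, and the difference is independent of it, with a law that depends only on whether $R\le r$. The last two stages retrieve functions of $(\cP_1,\cP^*)$. Hence, both privacy constraints hold.

For the variant, we use a cheaper test. The databases erase each $1$ of $X_2$ independently with probability $\frac12$, using fresh bits of $\cS$. With the same queries over $\mathbb{F}_2$ and $S'=1$, the client obtains the parity of the remaining ones in $\cJ_1\cup\cdots\cup\cJ_r$. This costs two bits. The outcome is $0$ if $r<R$ and uniform otherwise, so the test is private for the same reasons. If $E_1$ changes a $0$ into a $1$ with probability $\frac13$, it obtains a comparison that errs independently with probability $\frac13$.

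By \cite{frpu}, $O(\log(L/\delta))$ such comparisons locate an element of $[L]$ with error probability at most $\delta$. Take $\delta=1/P_1$ and pad to a public number $O(\log P_1)$ of comparisons. The client checks its guess with two exact tests. It runs the last two stages if the guess is right, and sends dummy queries in them otherwise. The full three-stage scheme is then appended, so there is no error. The complete run downloads $O(P_1)$ bits. Thus, a wrong guess adds only $O(1)$ to the expected cost.

\section{Converse}

\begin{lemma}\label{lem:law}
In any scheme and for each $n$, the law of $(Q_n,A_n)$ is the same for all admissible pairs.
\end{lemma}

\begin{IEEEproof}
By \eqref{priv1}, the law depends only on $\cP_2$. Let $\cP_2$ and $\cP_2'$ differ by the exchange of one element. They have a common element, since $P_2\ge2$. Since $P_1\le K-2$, some $\cP_1$ contains that element and avoids the two exchanged ones. Both pairs then have the same solution, so the two laws agree by \eqref{priv2}. Such exchanges connect all sets of size $P_2$.
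\end{IEEEproof}

\subsubsection{Proof of Theorem~\ref{thm:opt}, Converse}
Adaptive queries may be correlated with $\cS$ through the answers of other databases. We handle this by a change of measure, in the spirit of \cite{tw}.

Fix $\cP_1$ and $n$. For each $\omega\in\cW(\cP_1)$, fix a set $\cP_2^\omega$ with solution $\omega$. Let $\tau(\omega)$ be the first step by which this solution is always determined. Let $d_n(\omega)$ be the number of bits supplied up to that step by the databases other than $n$. We claim that
\begin{align}\label{kraftn}
\sum_{\omega\in\cW(\cP_1)}2^{-d_n(\omega)}\le1.
\end{align}

Let $\mu$ be the law in Lemma~\ref{lem:law}. For a prefix $v=(q_1,a_1,\ldots,q_m,a_m)$ of the transcript of database $n$, the chain rule gives $\mu(v)=\mu^Q(v)\mu^A(v)$, where
\begin{align}
\mu^Q(v)&=\prod_{j=1}^m\mu(q_j|q_{1:j-1},a_{1:j-1}),\\
\mu^A(v)&=\prod_{j=1}^m\mu(a_j|q_{1:j},a_{1:j-1}).
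\end{align}
Conditional laws and the rules of the client are extended arbitrarily to histories that never occur.

Consider a simulated run, with law $\mathbb{P}'$, of the client holding $\cP_1$. Database $n$ is replaced by a sampler from $\mu(a_j|q_{1:j},a_{1:j-1})$, and all other answers are independent and uniform. This run does not depend on $\omega$. Let $\mathcal{E}_\omega$ be the event that its queries and answers up to step $\tau(\omega)$ are possible in the real run with $\cP_2^\omega$. These events are disjoint. Otherwise, one transcript up to the smaller of two such steps would be consistent with both solutions.

Now fix $\omega$, and let $\mathbb{P}$ and $\mathbb{E}$ refer to the real run with $\cP_2^\omega$. Let $\xi$ consist of the value $\varphi$ of $\cF$ and all answers up to step $\tau(\omega)$. It determines the transcript $v$ of database $n$ up to that step. Let $\beta(v)$ be the probability over $\cS$ that database $n$, holding $\cP_2^\omega$, gives the answers in $v$ when it is fed the fixed queries in $v$. Dropping the conditions on the other databases gives
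\begin{align}
\mathbb{P}(\xi)&\le\mathbb{P}(\cF=\varphi)\,\beta(v),
\end{align}
whereas
\begin{align}
\mathbb{P}'(\xi)&=\mathbb{P}(\cF=\varphi)\,\mu^A(v)\,2^{-d_n(\omega)}.
\end{align}
In the real run, $v$ has law $\mu$, so
\begin{align}\label{mass}
\mathbb{E}\Big[\frac{\beta(v)}{\mu^A(v)}\Big]\le\sum_v\mu^Q(v)\beta(v)=1.
\end{align}
The equality holds because $\mu^Q\beta$ is the law of the interaction between the real database and a querier that samples from $\mu(q_j|q_{1:j-1},a_{1:j-1})$. Applying Jensen's inequality twice,
\begin{align}
\log\mathbb{P}'(\mathcal{E}_\omega)&\ge\log\mathbb{E}\Big[\frac{\mathbb{P}'(\xi)}{\mathbb{P}(\xi)}\Big]\ge\mathbb{E}\Big[\log\frac{\mathbb{P}'(\xi)}{\mathbb{P}(\xi)}\Big]\\
&\ge-d_n(\omega)-\log\mathbb{E}\Big[\frac{\beta(v)}{\mu^A(v)}\Big].
\end{align}
By \eqref{mass}, $\mathbb{P}'(\mathcal{E}_\omega)\ge2^{-d_n(\omega)}$. Summing over $\omega$ proves \eqref{kraftn}.

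We have $\sum_nd_n(\omega)=(N-1)D(\cP_1,\omega)$. Averaging \eqref{kraftn} over $n$ and using the convexity of $2^{-x}$ proves i).

For iii), suppose that $m$ answers from a $q$-ary alphabet always suffice. Some database $n$ gives at least $\lceil m/N\rceil$ of the first $m$ answers. Apply \eqref{kraftn} to this $n$ and to a set $\cP_1$ with $W$ possible solutions. This gives $W\le q^{m-\lceil m/N\rceil}$. Hence, $\lceil\log_qW\rceil\le m\frac{N-1}{N}$, that is, $m\ge\Gamma(\lceil\log_qW\rceil)$.

\subsubsection{Proof of Theorem~\ref{thm:upload}}
Relabel the alphabet so that $f$ is increasing. All pairs are admissible, and every $\cP_1$ has $P_1=2^\lambda$ possible solutions. Keep only the first $D^*=2\lambda$ steps of the scheme. By \eqref{kraftn}, each database gives exactly $\lambda$ bits.

Fix $\cP_1$ and a possible pair of queries. In one round, the queries are independent of $\cS$. By Lemma~\ref{lem:law}, the set of possible values of $A_1$ is therefore the same for every $\cP_2$. Each such value occurs with all $2^\lambda$ solutions, and these need distinct values of $A_2$. As $A_2$ has only $2^\lambda$ values, $A_1$ and the solution determine $A_2$. The same holds with the databases exchanged. Thus, for two sets of the server and a fixed value of $\cS$:
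\begin{itemize}
\item[a)] if the solutions agree, then the values of $A_1$ agree if and only if those of $A_2$ agree;
\item[b)] if the solutions differ and the values of $A_1$ agree, then those of $A_2$ differ.
\end{itemize}

Fix a possible value of $\cS$ from now on, and let $t=\lambda+1$. Call the first $2(P_1-t)$ elements of $[K]$ the head, and the last $2t-1$ elements the tail. Since $\binom{2t-1}{t}>2^\lambda$, we can fix $P_1+1$ distinct $t$-subsets $\cZ$ of the tail. Let $\cU$ range over the $(P_1-t)$-subsets of the head, and let $\bar\cU$ be the complement of $\cU$ in the head.

For every value of $Q_1$, two of the $P_1+1$ sets $\bar\cU\cup\cZ$ give the same $A_1$. The law of $Q_1$ does not depend on $\cP_1$. Hence, for each $\cU$ we can fix a pair $(\bar\cU\cup\cZ,\bar\cU\cup\cZ')$, with $\cZ\ne\cZ'$, that gives the same $A_1$ with probability at least $P_1^{-2}$. Order the pair so that the least element of the symmetric difference lies in $\cZ$, and define
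\begin{align}
\cP_1^{\cU}=\cU\cup(\text{tail}\setminus\cZ')\cup\{\max\cZ'\}.
\end{align}
This set has size $P_1$. Its solution with $\bar\cU\cup\cZ'$ is $\max\cZ'$, and its solution with $\bar\cU\cup\cZ$ is smaller. For any $\cU'\ne\cU$, the set $\cU$ meets $\bar\cU'$, so $\cP_1^\cU$ has the same solution with both members of the pair of $\cU'$.

We finish with an entropy argument of the kind used for two-query locally decodable codes \cite{gkst}. Let $Y_n(\cU)$ indicate that database $n$, on query $Q_n$, answers identically for both members of the pair of $\cU$. The vector $Y_n$ is a function of $Q_n$. Let $Y=Y_J$, with $J$ independent and uniform on $\{1,2\}$. The law of $Y$ does not depend on $\cP_1$.

Evaluate this law with $\cP_1=\cP_1^\cU$. By a), $Y_1$ and $Y_2$ agree outside coordinate $\cU$, so those coordinates of $Y$ are functions of $(Q_1,Q_2)$. By b), they differ in coordinate $\cU$ with probability at least $P_1^{-2}$. Therefore,
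\begin{align}
H\big(Y(\cU)\,\big|\,(Y(\cU'))_{\cU'\ne\cU}\big)&\ge H\big(Y(\cU)|Q_1,Q_2\big)\nonumber\\
&\ge P_1^{-2}.
\end{align}
Since $H(Y)\le1+\max_nH(Q_n)\le1+U$, the chain rule gives
\begin{align}
1+U\ge\frac{1}{P_1^2}\binom{2(P_1-t)}{P_1-t}=2^{K-O(\log K)}.
\end{align}

For the second statement, we let the databases draw the polynomial in RoundPSI. Let $z'\in\{0,1\}^{KP_1}$ list the incidence vectors of $\cJ_1\cup\cdots\cup\cJ_r$ for $r\in[P_1]$. Then, $R-1$ is the number of these sets that avoid $\cP_2$. For fixed $\cP_2$, this count is a sum of $P_1$ indicator functions of subspaces, evaluated at $z'$.

The databases draw $\psi$ for this function from Lemma~\ref{lem:poly}, with $d=KP_1$, $B=P_1$ and $b=\lambda$, taking the pairs $(i_j,V_j)$ from $\cS$. Here, $k=O(\log K)$. The client sends $Q_1=h$ and $Q_2=h+\phi(z')$, where $\phi(z')$ lists the monomials of degree less than $k$ in $z'$. Thus, $U=K^{O(\log K)}$. Database $n$ computes $u_n=Q_n^T\psi+S$ in $\mathbb{Z}_{2^k}$. Database~1 returns $\sigma$ and $\hat u_1$ as in \eqref{hint} and \eqref{round}. Database~2 returns the leading $\lambda+1$ bits of $u_2$, which determine $\hat u_2$ for either value of $\sigma$. The client decodes $R-1$ by \eqref{exact}, after $2\lambda+2$ bits.

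Each query is uniform and independent of $\cS$, which gives \eqref{priv1}. Given both queries, $u_1$ is uniform and $u_2=u_1+\Delta(R-1)+\varepsilon$, where $\varepsilon\sim\nu$ is independent of $u_1$. This gives \eqref{priv2}.

\section{Conclusion}

We determined the optimal download cost of two-agent optimization with feasible set privacy. It is governed by the logarithm of the number of possible solutions, and interaction does not reduce its worst case value. By rounding shares of a polynomial whose error distribution does not depend on the input, we came within a constant number of bits of this cost with quasi-polynomial upload. Two questions remain open: whether a constant gap is possible with polynomial upload, and whether the exponential bound of Theorem~\ref{thm:upload} extends to interactive schemes.

\end{document}
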